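# A Sharp One-Bit Threshold for Saddle Avoidance with Inexact Adjoint Gradients and Directional Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping the state and adjoint solves at residuals proportional to the computed gradient is known to preserve convergence to stationary points. This paper studies when it also preserves the avoidance of saddle points. The state residual is affine in the state, the solver is a contractive fixed-point iteration stopped at tolerance $\gamma\|\bar g\|^\alpha$, and the design step $t<1/L$ is fixed. For a nondegenerate saddle with negative Hessian eigenvalues $-\lambda_i$ and smallest positive eigenvalue $\mu$, the decisive quantity is $\Theta_\alpha=\prod_i(1+t\lambda_i)/(1-t\mu)^\alpha$. If $\Theta_\alpha>2$, $\gamma$ is small, and enough solver sweeps are always performed, then almost no run confined to a compact convex set converges to the saddle. For the proportional rule $\alpha=1$ with cold starts, the constant $2$ is optimal at every such saddle of every $C^3$ function. If $\Theta_1<2$, the function is the reduced objective of a problem in which an open set of designs converges to the saddle, for every small $\gamma$ and every minimum number of sweeps. For planar quadratic saddles, the same constant is optimal with warm starts and with exponents $\alpha\ge2$.

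## 1. Introduction

In simulation-constrained optimization, each gradient requires a state solve and an adjoint solve, and both are stopped early. Macedo and Bueno [1] analyze residuals that are affine in the state and stop the solves at fixed multiples of the norm of the computed gradient; see also [2]. The gradient then has a small relative error, called a directional tolerance, and every limit point is stationary.

Exact gradient descent has a stronger property. With a fixed step $t<1/L$, the initial points attracted to a strict saddle form a null set [3]. The question addressed here is whether the conclusion of [1] can be improved in the same way, if necessary by tightening the tolerance to $\gamma\|\bar g\|^\alpha$.

The obstacle is that the number of solver sweeps depends on the iterate, so the design map is discontinuous. Stable-manifold arguments cover maps that are prescribed in advance [4], a line search modified so that it eventually stops switching [5], and finite differences with a prescribed shrinking increment [6]. The guarantees for inexact gradients and hypergradients in [7, 8] use injected noise. In the present setting no noise is added, and the switching may continue forever.

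This paper identifies a threshold. Suppose that the Hessian at a nondegenerate saddle has negative eigenvalues $-\lambda_1,\dots,-\lambda_p$ and smallest positive eigenvalue $\mu$. Define

$$
\Theta_\alpha=\prod_{i=1}^p\frac{1+t\lambda_i}{(1-t\mu)^\alpha}. \tag{1.1}
$$

For a contractive fixed-point solver with enough mandatory sweeps and small $\gamma$, the saddle is almost surely avoided when $\Theta_\alpha>2$. For the rule of [1], which has $\alpha=1$, a suitable cold-started state equation captures an open set whenever $\Theta_1<2$. At a saddle of index one, this happens exactly when

$$
t(\lambda_1+2\mu)<1.
$$

Thus short steps permit capture, and reducing $\gamma$ does not prevent it.

The constant $2$ represents one bit of feedback per design step. Formula (1.1) has the form of the data-rate theorem of control theory [9, 10], from which the ideas of volume counting and time-shared bisection are borrowed. The tolerance of such bisections to an imprecise comparator is familiar from beta-encoders [11]. Two facts are specific to the present problem. First, a residual test conveys at most one bit about the unstable coordinates, although sweep counts are unbounded and warm starts carry memory. Second, a linear state equation can use this bit with arbitrarily little waste.

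Section 2 defines the method. Section 3 proves avoidance above the threshold, and Section 4 constructs the examples below it. Section 5 states what remains open.

## 2. Reduced functions and the residual stopping test

Let $z\in\mathbb R^m$ be the design and $y\in\mathbb R^n$ the state. A *model* consists of a residual $R(z,y)=A(z)y-b(z)$ and an objective $F(z,y)$. Any preconditioner is absorbed into $A$ and $b$. The reduced function is $\widetilde F(z)=F(z,A(z)^{-1}b(z))$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm.

**Assumption 2.1 (Admissible model).** The maps $A,b,F$ are $C^2$. For all $z$, $\|I-A(z)\|\le\rho$ and $\nabla_yF(z,\cdot)$ is $L_y$-Lipschitz. A weight $\chi>0$ is fixed such that $q:=\rho+\chi L_y<1$.

For a state-adjoint pair $w=(y,\psi)$, set $|w|=\max\{\|y\|,\chi\|\psi\|\}$ and

$$
r(z,w)=\big(R(z,y),\;A(z)^{\mathsf T}\psi-\nabla_yF(z,y)\big),\qquad
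\Gamma(z,w)=\nabla_zF(z,y)-\partial_zR(z,y)^{\mathsf T}\psi .
$$

One *sweep* is the simultaneous iteration $\Phi(z,w)=w-r(z,w)$, as in [12]. By Assumption 2.1, $\Phi(z,\cdot)$ is a $q$-contraction for $|\cdot|$. Its fixed point $w^*(z)$ satisfies $\Gamma(z,w^*(z))=\nabla\widetilde F(z)$. Write $\Phi^j$ for $j$ sweeps at fixed $z$, and put $r_j=r(z,\Phi^j)$ and $\Gamma_j=\Gamma(z,\Phi^j)$. Then

$$
|r_{j+1}|\le q|r_j|,\qquad |\Phi^j-w^*|\le |r_j|/(1-q). \tag{2.1}
$$

Fix $t,\gamma>0$, $\alpha\ge1$, and a minimum number of sweeps $\ell\ge0$. Given $z_k$ and a starting pair $w_k$, the *count* $j_k$ is the least $j\ge\ell$ such that

$$
|r_j(z_k,w_k)|\le\gamma\,\|\Gamma_j(z_k,w_k)\|^\alpha. \tag{2.2}
$$

The design is updated by

$$
\bar g_k=\Gamma_{j_k}(z_k,w_k),\qquad z_{k+1}=z_k-t\bar g_k .
$$

A *cold start* uses $w_k=0$ for all $k$. A *warm start* uses $w_0=0$ and $w_{k+1}=\Phi^{j_k}(z_k,w_k)$. For $\alpha=1$, the test (2.2) is the rule of [1] with $\gamma_1=\gamma$ and $\gamma_2=\gamma/\chi$.

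Put $g_k=\nabla\widetilde F(z_k)$ and $e_k=\bar g_k-g_k$. A run ends if $g_k=0$; otherwise $j_k$ is finite. The *basin* of $z^*$ in a set $\mathcal Z$ consists of the initial designs whose runs stay in $\mathcal Z$ and converge to, or end at, $z^*$.

A *nondegenerate saddle* is a stationary point whose Hessian $H$ is nonsingular and has eigenvalues of both signs. Superscripts $u$ and $s$ denote components in the negative and positive eigenspaces $E_u$ and $E_s$. Set $T=I-tH$, with blocks $T_u$ and $T_s$, and set $\theta=1-t\mu$. If $t\|H\|<1$, then

$$
\|T\|<2,\qquad \|T_s\|=\theta\in(0,1),\qquad \Theta_\alpha=\theta^{-\alpha p}\det T_u .
$$

## 3. Saddle avoidance above the threshold

Throughout this section, Assumption 2.1 holds and $\mathcal Z$ is compact and convex. The step satisfies $tL<1$, where $L=\max_{\mathcal Z}\|\nabla^2\widetilde F\|$, and $z^*\in\mathcal Z$ is a nondegenerate saddle. All runs stay in $\mathcal Z$, and either start is allowed. The symbol $C$ and all implied constants are independent of $\ell$, $\gamma$, $k$, and the run. For two runs, $\Delta$ denotes the difference of corresponding quantities.

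### 3.1. Auxiliary bounds

The ball $\mathcal W=\{w:|w|\le\max_{\mathcal Z}|\Phi(z,0)|/(1-q)\}$ is invariant under all sweeps, so it contains every $w_k$. The map $\Gamma$ is Lipschitz on $\mathcal Z\times\mathcal W$. Hence (2.1) gives

$$
\|\Gamma_j-\nabla\widetilde F\|\le C|r_j|. \tag{3.1}
$$

Define $\tau_k=\gamma\|g_k\|^\alpha$. Since $\Gamma$ is bounded, (2.2) and (3.1) imply $\|e_k\|\le C\gamma\|\bar g_k\|$. For small $\gamma$, it follows that

$$
\|\bar g_k\|=(1+O(\gamma))\|g_k\|,\qquad \|e_k\|\le C\tau_k,\qquad \tau_k\le C\gamma\|g_k\|. \tag{3.2}
$$

The next lemma is a form of the classical convergence of derivatives of fixed-point iterations [13].

**Lemma 3.1 (Sensitivity of truncated solves).** There is a sequence $\varepsilon_\ell\to0$ such that, for $j\ge\ell$, the maps $\Phi^j-w^*$, $r_j$, and $\Gamma_j-\nabla\widetilde F$ are $\varepsilon_\ell$-Lipschitz on $\mathcal Z\times\mathcal W$ for the distance $\|\Delta z\|+|\Delta w|$.

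*Proof.* The operator norm of $\partial_w\Phi^j$ is at most $q^j$. Let $J_j=\partial_z(\Phi^j-w^*)$. Differentiating $w^*=\Phi(z,w^*)$ gives

$$
J_{j+1}=\Phi_w(z,\Phi^j)J_j+\big[\Phi_w(z,\Phi^j)-\Phi_w(z,w^*)\big]Dw^*+\big[\Phi_z(z,\Phi^j)-\Phi_z(z,w^*)\big].
$$

Both brackets tend to zero uniformly, and $\Phi_w$ has norm at most $q$. Thus $J_j\to0$ uniformly, so $\Phi^j\to w^*$ in $C^1$. Composition with the $C^1$ maps $r$ and $\Gamma$ gives $r_j\to0$ and $\Gamma_j\to\nabla\widetilde F$ in $C^1$. The Lipschitz bounds follow because the domain is convex. ∎

**Lemma 3.2 (Runs with equal counts).** There are $c,M>0$ such that the following holds for all large $\ell$. If two runs have the same counts $j_0,\dots,j_{k-1}$, then $|\Delta w_i|\le M\|\Delta z_i\|$ for $i\le k$. Moreover, for $i<k$,

$$
\|\Delta e_i\|\le(1+M)\varepsilon_\ell\|\Delta z_i\|,\qquad
c\|\Delta z_i\|\le\|\Delta z_{i+1}\|\le2\|\Delta z_i\| .
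$$

*Proof.* Let $L_w$ be a Lipschitz constant of $w^*$ on $\mathcal Z$. Put $c=(1-tL)/2$ and $M=(L_w+1)/c$, and take $\ell$ so large that $(1+M)\varepsilon_\ell\le\min\{1,c/t\}$.

Initially $\Delta w_0=0$. If $|\Delta w_i|\le M\|\Delta z_i\|$ and the counts at step $i$ agree, Lemma 3.1 bounds $\Delta e_i$. The identity $\Delta z_{i+1}=\Delta z_i-t\Delta g_i-t\Delta e_i$ then bounds $\Delta z_{i+1}$ on both sides. For a cold start, $\Delta w_{i+1}=0$. For a warm start, Lemma 3.1 gives

$$
|\Delta w_{i+1}|\le(L_w+1)\|\Delta z_i\|\le M\|\Delta z_{i+1}\|. \qquad ∎
$$

Fix $\eta\in(0,1)$ with $\bar\theta:=\theta+3\eta<1$. With $\lambda_{\min}=\min_i\lambda_i$, define

$$
\mathcal C=\{v:\eta\|v^s\|\le\|v^u\|\},\qquad \delta=\tfrac{\eta}{4}\min\{t\lambda_{\min},\,t\mu,\,\eta\}.
$$

**Lemma 3.3 (Invariant cone).** If $v\in\mathcal C$ and $\|v_+-Tv\|\le\delta\|v\|$, then

$$
v_+\in\mathcal C,\qquad \|v_+^u\|\ge(1+t\lambda_{\min}/2)\|v^u\|,\qquad \|T_u^{-1}v_+^u\|\ge(1-\eta)\|v^u\| .
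$$

*Proof.* In $\mathcal C$ one has $\|v\|\le(2/\eta)\|v^u\|$. Therefore

$$
\|v_+-Tv\|\le\tfrac12\min\{t\lambda_{\min},t\mu,\eta\}\|v^u\| .
$$

This gives both inequalities. It also gives $\eta\|v_+^s\|\le(\theta+t\mu/2)\|v^u\|\le\|v_+^u\|$. ∎

### 3.2. Runs that remain near the saddle

Choose a ball $U$ about $z^*$ on which $t\|\nabla^2\widetilde F-H\|\le\delta/2$. An infinite run is *captured from step $N$* if $z_k\in U$ for all $k\ge N$.

**Lemma 3.4 (Decay and confinement).** Let $\gamma$ be small and let $k\ge N$. A run captured from step $N$ satisfies $\|g_{k+1}\|\le\bar\theta\|g_k\|$. If two such runs satisfy $\Delta z_k\in\mathcal C$, then

$$
\|\Delta z_k\|\le C\max\{\tau_k,\tau_k'\}. \tag{3.3}
$$

*Proof.* Write $g_{k+1}=g_k-tH_k\bar g_k$, where $H_k$ is the mean Hessian on the segment $[z_k,z_{k+1}]$. By (3.2), $\|g_{k+1}-Tg_k\|\le\delta\|g_k\|$ for small $\gamma$. If some $g_k$ belonged to $\mathcal C$, Lemma 3.3 would make the gradients unbounded. Hence $\|g_k^u\|<\eta\|g_k^s\|$, and

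$$
\|g_{k+1}\|\le(\theta+2\eta+\delta)\|g_k\|\le\bar\theta\|g_k\| .
$$

In particular, $\tau_k$ decreases for $k\ge N$.

Put $\bar\tau=\max\{\tau_k,\tau_k'\}$. Whatever the later counts are, (3.2) gives a constant $C_1$ such that

$$
\|\Delta z_{i+1}-T\Delta z_i\|\le\tfrac\delta2\|\Delta z_i\|+C_1\bar\tau,\qquad i\ge k .
$$

If $\|\Delta z_k^u\|>2C_1\bar\tau/\delta$, then Lemma 3.3 applies at every later step and makes $\Delta z_i$ unbounded. Thus $\|\Delta z_k^u\|\le2C_1\bar\tau/\delta$, and (3.3) follows from $\Delta z_k\in\mathcal C$. ∎

**Lemma 3.5 (One bit per step).** Let $\ell$ be large and $\gamma$ small. Suppose that two runs are captured from step $N$, have the same counts before a step $k\ge N$, and satisfy $\Delta z_k\in\mathcal C$. Then $|j_k-j_k'|\le1$.

*Proof.* By (3.2) and (3.3),

$$
\|\Delta g_k\|\le C\gamma\max\{\|g_k\|,\|g_k'\|\},
$$

so $\tau_k=(1+O(\gamma))\tau_k'$. Suppose that $j:=j_k<j_k'$. The first run passes the test at $j$, so $|r_j(z_k,w_k)|\le(1+O(\gamma))\tau_k'$. Lemmas 3.1 and 3.2, together with (3.3), transfer this bound to the second run:

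$$
|r_j(z_k',w_k')|\le\big(1+O(\gamma+\varepsilon_\ell)\big)\tau_k' .
$$

By (2.1), one more sweep gives $|r_{j+1}(z_k',w_k')|\le\frac{1+q}{2}\tau_k'$.

By (3.1) and (3.2), the corresponding trial gradient differs from $g_k'$ by $O(\gamma)\|g_k'\|$. The right-hand side of (2.2) is therefore $(1+O(\gamma))\tau_k'$. Since $q<1$, the second run passes at $j+1$. ∎

### 3.3. Measure of the basin

**Theorem 3.6 (Avoidance above the threshold).** Under the assumptions of this section, let $\alpha\ge1$ and $\Theta_\alpha>2$. There are $\ell_0$ and $\gamma_0>0$ such that, for all $\ell\ge\ell_0$, all $\gamma\in(0,\gamma_0]$, and either start, the basin of $z^*$ in $\mathcal Z$ has Lebesgue measure zero.

*Proof.* Since $\Theta_\alpha>2$, the number $\eta$ can be chosen so small that

$$
\kappa:=\frac{2\,\bar\theta^{\alpha p}}{(1-\eta)^p\det T_u}<1 .
$$

Choose $\ell_0$ and $\gamma_0$ so that the preceding lemmas apply and $t(1+M)\varepsilon_\ell\le\delta/2$ for $\ell\ge\ell_0$.

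By Lemma 3.2, at most one initial design reaches $z^*$ with a given finite sequence of counts. Runs that end at $z^*$ thus contribute a countable set. Every other run in the basin is captured from some step.

Fix $N$ and $j_0,\dots,j_{N-1}$. Let $S_0$ be the set of initial designs whose runs have these counts and are captured from step $N$. It is a Borel set, because the iterates are continuous in $z_0$ once the counts are fixed. By Lemma 3.2, the map $z_0\mapsto z_N$ is bi-Lipschitz from $S_0$ onto a measurable set $S_N$. There are countably many choices of $N$ and of the counts, so it suffices to show that $S_N$ is null.

Consider the runs for which $z_N$ lies in one fixed translate of $E_u$. Any two of them satisfy $\Delta z_N\in\mathcal C$. As long as their counts agree, Lemma 3.2 gives

$$
\|\Delta z_{i+1}-T\Delta z_i\|\le\delta\|\Delta z_i\| ,
$$

so their difference remains in $\mathcal C$. By Lemma 3.5, runs with a common history have at most two possible next counts. Hence the counts $j_N,\dots,j_{N+h-1}$ divide these runs into at most $2^h$ classes.

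Within one class, Lemma 3.4 shows that the points $z_{N+h}^u$ form a set of diameter at most $C\bar\theta^{\alpha h}$. Its $p$-dimensional outer measure is at most $C\bar\theta^{\alpha ph}$.

For $N\le i<N+h$, Lemma 3.3 shows that the correspondence $T_u^{-1}z_{i+1}^u\mapsto z_i^u$ is a well-defined $(1-\eta)^{-1}$-Lipschitz map on the class. Each backward step therefore multiplies the outer measure by at most $(1-\eta)^{-p}/\det T_u$.

Summing over the classes bounds the measure of the slice of $S_N$ by $C\kappa^h$. Letting $h\to\infty$ shows that every slice is null. Fubini's theorem completes the proof. ∎

**Corollary 3.7 (A sufficient exponent).** Suppose that all stationary points in $\mathcal Z$ are nondegenerate, and that $\alpha\ge\max\{1,\ln2/(t\mu)\}$ at every saddle. For large $\ell$ and small $\gamma$, almost every initial design whose run stays in $\mathcal Z$ converges to a local minimizer.

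*Proof.* There are finitely many stationary points, and finite runs account for countably many initial designs. For small $\gamma$, one has $\|e_k\|\le\|\bar g_k\|/4$, and hence

$$
\widetilde F(z_{k+1})\le\widetilde F(z_k)-\tfrac t4\|\bar g_k\|^2 .
$$

Along an infinite run, the gradients and the steps tend to zero, so the run converges to a stationary point. The strict decrease excludes local maximizers. At every saddle $\theta^\alpha\le1/2$, so $\Theta_\alpha>2$ and Theorem 3.6 applies. ∎

**Remark 3.8 (Mandatory sweeps are needed).** Let $z=(s,u)\in\mathbb R^2$, $A=1$, $b=u$, $F=\frac12s^2+u^2-\frac32y^2$, and $\chi<1/3$. Then $\widetilde F=\frac12(s^2-u^2)$. Take $\alpha=1$, $t=1/2$, and $\ell=0$, so that $\Theta_1=3$. The pair $w=0$ passes the test whenever $|u|\le\gamma|s|$, and the next design is $(s/2,0)$. The basin therefore contains a cone.

## 4. Capture below the threshold

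### 4.1. Proportional tolerances and saddles of any index

Identify $E_u$ with $\mathbb R^p$ through an orthonormal eigenbasis $\mathbf e_1,\dots,\mathbf e_p$. Put

$$
\Lambda=\operatorname{diag}(\lambda_i),\qquad \kappa_i=(1+t\lambda_i)/\theta>1,\qquad K=\operatorname{diag}(\kappa_i).
$$

The first lemma controls the expanding map $K$ with one comparison of a Euclidean norm per step.

**Lemma 4.1 (Periodic bisection).** Suppose that $\prod_i\kappa_i<2$. There exist $\delta>0$, an integer $P\ge1$, and $P$-periodic sequences of indices $i(\nu)$, vectors $d_\nu\in\mathbb R^p$, and compact boxes $X_\nu$ with nonempty interior that have the following property. For $\xi\in X_\nu$, let

$$
\varphi_\nu(\xi)=\|\mathbf e_{i(\nu)}-\Lambda\xi\|^2-1 .
$$

If $\varphi_\nu(\xi)\ge-\delta$, then $X_{\nu+1}$ contains the ball of radius $\delta$ about $K\xi+d_\nu$. If $\varphi_\nu(\xi)\le\delta$, then it contains the ball of radius $\delta$ about $K\xi-d_\nu$.

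*Proof.* Choose $\hat\kappa_i>\kappa_i$ with $\sum_i\log_2\hat\kappa_i<1$. Choose positive integers $P_i$, with sum $P$, such that $P_i/P>\log_2\hat\kappa_i$. Then

$$
\sigma_i:=\hat\kappa_i^{-P/P_i}\in(1/2,1).
$$

Let $i(\nu)$ take the value $i$ exactly $P_i$ times in each period. For a small $\epsilon>0$, define $R_{0,i}=\epsilon$ and

$$
R_{\nu+1,i}=\begin{cases}\hat\kappa_i\sigma_iR_{\nu,i},& i=i(\nu),\\ \hat\kappa_iR_{\nu,i},& i\ne i(\nu).\end{cases}
$$

These radii are $P$-periodic and proportional to $\epsilon$. Set $X_\nu=\prod_i[-R_{\nu,i},R_{\nu,i}]$ and $\delta=\epsilon^2$. With $i=i(\nu)$, set $d_\nu=\kappa_i(1-\sigma_i)R_{\nu,i}\mathbf e_i$.

On $X_\nu$ one has $\varphi_\nu(\xi)=-2\lambda_i\xi_i+O(\epsilon^2)$. For small $\epsilon$, the inequality $\varphi_\nu(\xi)\ge-\delta$ therefore implies $\xi_i\le(2\sigma_i-1)R_{\nu,i}$. Consequently,

$$
|\xi_i+(1-\sigma_i)R_{\nu,i}|\le\sigma_iR_{\nu,i}.
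$$

Every coordinate $l$ of $K\xi+d_\nu$ thus has modulus at most $(\kappa_l/\hat\kappa_l)R_{\nu+1,l}$. The remaining margin is proportional to $\epsilon$, so it exceeds $\delta$ for small $\epsilon$. The other case is symmetric. ∎

**Theorem 4.2 (Capture under the proportional rule).** Let $z^*$ be a nondegenerate saddle of $f\in C^3(\mathbb R^m)$. Suppose that $\alpha=1$, $t\|H\|<1$, and $\Theta_1<2$. There is an admissible model with $\widetilde F=f$, constant $A$, affine $b$, and quadratic $F-f$, and there is $\gamma_0>0$, with the following property.

For every $\chi>0$, every $\gamma\in(0,\gamma_0]$, every $\ell\ge0$, and every neighborhood $U$ of $z^*$, the basin of $z^*$ in $U$ for the cold-started method has nonempty interior.

*Proof.* Translate so that $z^*=0$, and take the objects of Lemma 4.1. Define the periodic sequences

$$
\bar x_\nu=\sum_{l\ge0}\theta^l\big(t\,\mathbf e_{i(\nu+l)}+\theta d_{\nu+l}\big),\qquad
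a_\nu^+=\mathbf e_{i(\nu)}+\Lambda\bar x_\nu,\qquad
a_\nu^-=a_\nu^++\frac{2\theta}{t}d_\nu .
$$

Since $\bar x_\nu=t\,\mathbf e_{i(\nu)}+\theta d_\nu+\theta\bar x_{\nu+1}$, they satisfy

$$
K\bar x_\nu-\frac t\theta a_\nu^\pm=\bar x_{\nu+1}\pm d_\nu. \tag{4.1}
$$

*The model.* Let $n=2P$ and $\rho=\sqrt\theta$. Let $c_j$ be the standard basis of $\mathbb R^n$, indexed modulo $n$, and let $Sc_j=c_{j+1}$. Define $Q:\mathbb R^n\to E_u\subset\mathbb R^m$ by

$$
Qc_{2\nu}=a_\nu^+,\qquad Qc_{2\nu+1}=a_\nu^-/\rho .
$$

For an arbitrary matrix $B\in\mathbb R^{n\times m}$, set

$$
A=I-\rho S,\qquad y^*(z)=-c_0+Bz,\qquad b=Ay^*,\qquad F(z,y)=f(z)+z^{\mathsf T}Q\big(y-y^*(z)\big).
$$

Then $\widetilde F=f$, and Assumption 2.1 holds with $L_y=0$.

After $j$ cold-started sweeps, the state error is $\rho^jS^j(c_0-Bz)$ and the adjoint residual is $r_\psi=-\rho^j(S^{\mathsf T})^jQ^{\mathsf T}z$. Also,

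$$
\Gamma=\nabla f+Q(y-y^*)+B^{\mathsf T}r_\psi .
$$

Put $\beta=\|Ac_0\|=\sqrt{1+\theta}$. For small $z$, uniformly in $j\ge0$,

$$
|r_j|=\beta\rho^j\big(1+O(\|z\|)\big),\qquad
\Gamma_j=Hz+\rho^jQc_j+O\big(\|z\|^2+\rho^j\|z\|\big). \tag{4.2}
$$

*The invariant region.* For $\gamma\le1$, choose $\bar s$ in the $\mu$-eigenspace with $\|H\bar s\|^2=\beta^2/\gamma^2-1$. Let $\omega\in(0,1]$ be small, let $\nu_0\ge\ell$ be large, and write $\nu=\nu_0+k$. It will be shown by induction that

$$
z_k=\theta^\nu\big(\bar x_\nu+\xi_\nu,\;\bar s+s_\nu\big)\in E_u\times E_s,\qquad \xi_\nu\in X_\nu,\qquad\|s_\nu\|\le\omega, \tag{4.3}
$$

provided that $\xi_{\nu_0}\in X_{\nu_0}$ and $\|s_{\nu_0}\|\le\omega/2$. Below, $O_\gamma$ allows constants that depend on $\gamma$, but not on $\nu$, $\nu_0$, or $\omega$.

*The count.* By (4.2) and (4.3), there is $C_0$, independent of $\gamma$, such that for large $\nu_0$

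$$
\big|\,\|\Gamma_j\|-\beta\theta^\nu/\gamma\,\big|\le C_0(\theta^\nu+\rho^j),\qquad j\ge0 .
$$

Choose $\gamma_0\le1$ with $4C_0\gamma_0<(1-\rho)\beta$. For $j<2\nu$, one has $\theta^\nu\le\rho^{j+1}$, and therefore

$$
\gamma\|\Gamma_j\|<\tfrac{1+\rho}{2}\beta\rho^j<|r_j| .
$$

For $j=2\nu+1$,

$$
\gamma\|\Gamma_j\|>\tfrac{1+\rho}{2}\beta\theta^\nu>|r_j| .
$$

Thus $j_k\in\{2\nu,2\nu+1\}$.

At $j=2\nu$, the $E_u$-component of $Hz_k+\rho^jQc_j$ is $\theta^\nu(\mathbf e_{i(\nu)}-\Lambda\xi_\nu)$. The choice of $\bar s$ then gives

$$
\theta^{-2\nu}\big(\|\Gamma_{2\nu}\|^2-|r_{2\nu}|^2/\gamma^2\big)=\varphi_\nu(\xi_\nu)+O_\gamma(\omega+\theta^\nu).
$$

Choose $\omega$ and then $\nu_0$ so that the last term has modulus at most $\delta$. The count $2\nu$ then implies $\varphi_\nu(\xi_\nu)\ge-\delta$, and the count $2\nu+1$ implies $\varphi_\nu(\xi_\nu)\le\delta$.

*The update.* In these two cases, $\rho^{j_k}Qc_{j_k}$ equals $\theta^\nu a_\nu^+$ and $\theta^\nu a_\nu^-$, respectively. By (4.1), (4.2), and $T_s\bar s=\theta\bar s$,

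$$
\xi_{\nu+1}=K\xi_\nu\pm d_\nu+O_\gamma(\theta^\nu),\qquad
s_{\nu+1}=\theta^{-1}T_ss_\nu+O_\gamma(\theta^\nu).
$$

For large $\nu_0$, Lemma 4.1 gives $\xi_{\nu+1}\in X_{\nu+1}$. Since $\|T_s\|=\theta$, summing the errors gives

$$
\|s_{\nu+1}\|\le\omega/2+O_\gamma(\theta^{\nu_0})\le\omega .
$$

This proves (4.3). The permitted initial designs contain an open set. Their runs converge to zero, and they stay in $U$ when $\nu_0$ is large. ∎

Theorems 3.6 and 4.2 give the following dichotomy.

**Corollary 4.3 (Exact threshold).** Let $f\in C^3(\mathbb R^m)$ have a nondegenerate saddle $z^*$ in the interior of a compact convex set $\mathcal Z$. Let $t\max_{\mathcal Z}\|\nabla^2f\|<1$ and $\Theta_1\ne2$, and use cold starts with $\alpha=1$. Then $\Theta_1>2$ if and only if, for every admissible model with $\widetilde F=f$, the basin of $z^*$ in $\mathcal Z$ is null for all sufficiently large $\ell$ and sufficiently small $\gamma$.

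**Remark 4.4 (Relation to [1]).** In the model of Theorem 4.2, $\Gamma-\nabla f$ is a fixed linear function of the residuals. Hence $\|e_k\|\le\zeta\|\bar g_k\|$ with $\zeta=O(\gamma)$, so the directional tolerance of [1] holds with arbitrarily small $\zeta$. If $\nabla f$ is $L$-Lipschitz and $tL<1$, then

$$
f(z_k-t\bar g_k)\le f(z_k)-t(\tfrac12-\zeta)\|\bar g_k\|^2 .
$$

The Armijo rule of [1], with initial step $t$ and parameter $\sigma\le\frac12-\zeta$, therefore generates the same runs.

### 4.2. Warm starts and higher exponents

At a saddle of index one, a single state variable suffices. In the next example the stopping test reads the unstable coordinate through the residual, rather than through the gradient norm. The notation is local to this subsection.

**Theorem 4.5 (Capture with either start).** Let $\alpha=1$ or $\alpha\ge2$. Let $f(s,u)=\frac12(\mu s^2-\lambda u^2)$ with $\lambda,\mu>0$, and suppose that $t\max\{\lambda,\mu\}<1$ and $\Theta_\alpha<2$. There is an admissible model with $n=1$ and $\widetilde F=f$ that has the following property.

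For either start, every $\chi>0$, every $\ell\ge0$, and every $\gamma_0>0$, there is a nondegenerate interval of values $\gamma\in(0,\gamma_0)$ for which the basin of the origin in each of its neighborhoods has nonempty interior.

*Proof.* Put $\Lambda=1+t\lambda$, $\vartheta=\theta^\alpha$, and $\Theta=\Lambda/\vartheta\in(1,2)$. Then $1/\vartheta-1\in(0,1)$. Choose $\rho\in\{1/2,1/3\}$ so that $1/\vartheta-1$ is not an integer power of $\rho$.

*The model.* Let $\beta(z)$ be a compactly supported $C^2$ function that equals $s^\alpha$ when $s\ge0$ and $\|z\|\le1$. Such a function exists for the stated exponents. Define

$$
A=1+\rho,\qquad y^*(z)=\beta(z)+\Lambda u,\qquad b=Ay^*,\qquad F=f+\frac ut\big(y^*(z)-y\big).
$$

Again $\widetilde F=f$ and $L_y=0$. Write $\eta=y^*(z)-y$ and $\xi=A\psi+u/t$. Each sweep multiplies both numbers by $-\rho$. In the region considered below,

$$
|r|=\max\{A|\eta|,\chi|\xi|\},\qquad
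\Gamma=\big(\mu s+\alpha s^{\alpha-1}\xi,\;-\lambda u+\eta/t+\Lambda\xi\big). \tag{4.4}
$$

*The invariant region.* Set $(a,c)=(1,\Lambda)$ for cold starts and $(a,c)=(1-1/\vartheta,\Lambda-1)$ for warm starts. In both cases $c>0$. Put

$$
d=\frac{1+\rho}{2\vartheta},\qquad \bar x=-\frac{1-\rho}{2\vartheta(\Theta-1)} .
$$

Because $\Theta<2$, there are $R_0$ and $\omega>0$ such that

$$
d+2\Theta\omega<R_0<\frac{d}{\Theta-1}. \tag{4.5}
$$

Let $J\ge\ell$ be a large odd integer and put $\epsilon=\rho^J$. The interval of tolerances is defined by

$$
\gamma\mu^\alpha=A|a|\,\epsilon\,(1+c\epsilon x_c),\qquad |x_c-\bar x|\le\omega .
$$

It lies in $(0,\gamma_0)$ for large $J$.

Let $\eta^0,\xi^0$ be the values of $\eta,\xi$ before the first sweep of a design step. Write $u=a\epsilon s^\alpha x$, and suppose that

$$
0<s\le\tfrac12,\qquad|x-\bar x|\le R_0,\qquad
|\eta^0-as^\alpha-cu|\le\epsilon^{3/2}s^\alpha,\qquad|\xi^0|\le\epsilon^{3/4}s^\alpha. \tag{4.6}
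$$

The implied constants below do not depend on $s$, $j$, or $\epsilon$.

*The count.* By (4.4) and (4.6), the test after $j$ sweeps reads

$$
\rho^j\big(1+c\epsilon x+O(\epsilon^{3/2})\big)\le
\epsilon(1+c\epsilon x_c)\big(1+O(\rho^j\epsilon^{3/4}+\rho^{2j}+\epsilon^2)\big).
$$

Passing implies first that $\rho^j=O(\epsilon)$, and then that $\rho^j\le\epsilon(1+O(\epsilon))$. Hence the test fails for $j<J$. It passes at $J+1$. At $J$, it reads $x\le x_c+O(\epsilon^{1/2})$. Thus the count $J$ implies $x-\bar x\le2\omega$, and the count $J+1$ implies $x-\bar x\ge-2\omega$.

*The update.* At acceptance, $\xi=O(\epsilon^{7/4}s^\alpha)$. The next design therefore satisfies

$$
s_+=\theta s\big(1+O(\epsilon^{7/4})\big),\qquad u_+=\Lambda u-\eta+O(\epsilon^{7/4}s^\alpha). \tag{4.7}
$$

Since $J$ is odd, the accepted value of $\eta/(a\epsilon s^\alpha)$ is $-1+O(\epsilon)$ for the count $J$ and $\rho+O(\epsilon)$ for the count $J+1$. It follows that

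$$
x_+-\bar x=\Theta(x-\bar x)\pm d+O(\epsilon^{3/4}),
$$

with the plus sign for the count $J$. By (4.5), $|x_+-\bar x|\le R_0$ for small $\epsilon$.

For a cold start, $\eta_+^0=s_+^\alpha+\Lambda u_+$ and $\xi_+^0=u_+/t$, so (4.6) persists. For a warm start, (4.7) gives

$$
\begin{aligned}
\eta_+^0&=\eta+s_+^\alpha-s^\alpha+\Lambda(u_+-u)=as_+^\alpha+cu_++O(\epsilon^{7/4}s^\alpha),\\
\xi_+^0&=\xi+(u_+-u)/t=O(\epsilon s^\alpha).
\end{aligned}\tag{4.8}
$$

The accepted error $\eta$ cancels in the first line. Thus (4.6) persists in this case as well. By (4.7), the run converges to zero.

*Initialization.* For a cold start, (4.6) holds on an open set of initial designs.

The first step of a warm-started run has $\eta^0=s^\alpha+\Lambda u$ and $\xi^0=u/t$. For $x$ in a bounded set, its test reads

$$
\rho^j(1+O(\epsilon))\le|a|\epsilon\big(1+O(\epsilon+\rho^j)\big).
$$

By the choice of $\rho$, there is $h\ge1$ with $\rho^h<|a|<\rho^{h-1}$. The count is therefore $J+h$. Equations (4.7) and (4.8) still hold, and

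$$
x_+=\Theta x+\frac{(-\rho)^h}{a\vartheta}+O(\epsilon^{3/4}).
$$

Hence an open interval of values of $x$ leads to (4.6) at the next step. With either start, taking $s_0$ small keeps the run in any prescribed neighborhood of the origin. ∎

## 5. Conclusion

This paper examined whether directional tolerances preserve saddle avoidance for a contractive fixed-point solver and a fixed design step. With enough mandatory sweeps and a small tolerance constant, a nondegenerate saddle is almost surely avoided by runs in a compact convex set whenever $\Theta_\alpha>2$.

For the proportional rule with cold starts, this condition cannot be weakened to allow any value $\Theta_1<2$, at any such saddle of a $C^3$ function. The stationarity conclusion of [1] therefore cannot be upgraded in general to almost sure convergence to local minimizers. For planar quadratic saddles and small steps, Corollary 3.7 and Theorem 4.5 show that the exponent needed for a guarantee is asymptotic to $\ln2/(t\mu)$.

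The examples are worst cases. They are tuned to the step size, their basins may be small, and they do not assert capture for a particular flow solver. The borderline case $\Theta_\alpha=2$ remains open. So does sharpness for $1<\alpha<2$, and sharpness at higher index with warm starts or with $\alpha>1$.
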